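# Learning from Mistakes Alone: An Exact Ceiling for Coloring in a Tabular Reasoning Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Policy Optimization (SPO) ranks incorrect responses by the position of their first error, and its authors report gains from training on all-negative-sample groups alone. We determine how far such training can go in the $H$-step version of their stylized model, which has two actions and one free logit per step, one correct response, and plain policy-gradient updates. First, we find the exact supremum of the accuracy reachable with advantages that sum to zero and respect the first-error order. From the uniform policy it lies between $0.19$ and $0.29$ for every $H\ge2$, whatever the group sizes, stepsizes and data selection. Second, SPO on negative groups falls short of this ceiling on long chains. Its population flow with group size two rises from $2^{-H}$ to a peak of $(\log H)^{-1+o(1)}$ and then tends to zero. With sampled groups of any fixed size and a constant stepsize, its accuracy after $k$ iterations is almost surely asymptotic to $1/((H-1)\log k)$. Third, if the advantages may sometimes reverse the order, incorrect responses alone take the uniform policy to accuracy arbitrarily close to one, if and only if $H\ge3$.

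## 1. Introduction

Group relative policy optimization (GRPO) (Shao et al., 2024) scores each response against the other responses to the same prompt. With a binary reward, a group of incorrect responses therefore contributes nothing. Chen et al. (2025) proposed to *color* these groups: a judge locates the first error in each response, and later errors earn larger rewards. Their method, SPO, provably improves on GRPO in a two-step model.

The same paper makes a second claim, supported by experiments. A model trained offline on the all-negative-sample groups *only* improves on several benchmarks. Related gains have been observed for preference training on pairs of wrong or weak answers (Yao et al., 2025; Geng et al., 2025). The theorem of Chen et al. does not address this claim, because its dynamics also include groups with a correct response. One might hope that a better reward, a larger group or a careful curriculum would let a model solve a problem from its failures alone.

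We show that this hope has an exact limit in their model. The better of two incorrect responses still contains an error, and a positive advantage reinforces that error along with the correct prefix. Progress at one step is thus paid for at the next. The price is small when the next step is already unlikely to be correct, which makes large gains possible. The last step, however, pays without ever being paid.

**Contribution.** We study negative-only training on a tabular binary chain of $H$ steps.

1. We give a formula for the best accuracy reachable from any initialization with centered advantages that respect the first-error order (Theorem 3.1). From the uniform policy it is between $0.19$ and $0.29$ for all $H\ge2$. A curriculum approaches it with polynomially many sampled pairs.
2. We show that the order constraint causes the ceiling when $H\ge3$. Two phases of reversed rankings remove it. For $H=2$, no centered advantages can exceed it (Theorem 3.2).
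3. We describe SPO itself on negative groups. We determine the peak of its population flow for group size two, up to factors of $\log\log H$ (Theorem 3.3). We also find the exact almost-sure rate at which the sampled algorithm collapses (Theorem 3.4).

**Related works.** The closest negative result we know is Proposition 7.8 of Yang et al. (2026). They compute, on a short chain, that a coverage bonus applied to failed groups can give the frontier step a negative expected update. That calculation is the one-update form of the effect studied here. Our results bound all sequences of updates at every horizon, and they determine the long-run behavior. The closest positive result is due to Geng et al. (2025), who prove in logistic regression that the contrast between two weak teachers can improve a stronger student. We ask for the largest possible improvement in a multi-step task. Appendix B discusses other work.

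## 2. Preliminaries and Technical Background

**Stylized model.** A response has $H\ge2$ steps, each with one good and one bad action. Given a correct prefix, step $h$ is good with probability $p_h=\sigma(\theta_h)$, where $\sigma(z)=1/(1+e^{-z})$. As in Chen et al. (2025), no good action follows a bad one. Write
$$\bar p_h=1-p_h,\qquad P_h=p_1\cdots p_h,\qquad P_0=1,\qquad J=P_H .$$
Thus $J$ is the accuracy, and the uniform policy $\theta=0$ has $J=2^{-H}$. A response is identified with the position $L$ of its first error, with $L=H+1$ for the correct response. We have $\Pr(L>h)=P_h$ and
$$\partial_{\theta_h}\log\pi_\theta(L)=\mathbf 1\{L>h\}-p_h\mathbf 1\{L>h-1\}.$$
The case $H=2$ is the model of Chen et al. They use two logits per step, which only rescales the stepsize.

**Negative-only updates.** Given incorrect responses $L_1,\dots,L_G\le H$ and weights $a_1,\dots,a_G$, consider
$$\theta\leftarrow\theta+\sum_{i=1}^G a_i\nabla_\theta\log\pi_\theta(L_i).\tag{1}$$
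The weights absorb the stepsize. We call the update *centered* if $\sum_i a_i=0$. We call it *faithful* if it is centered and $L_i<L_j$ implies $a_i\le a_j$. The responses, the group size and the weights may depend arbitrarily on the past. In particular, the responses may come from a fixed dataset.

Put $B_h=\sum_{i:L_i>h}a_i$. A centered update takes the form
$$\theta_h\leftarrow\theta_h+B_h-p_hB_{h-1},\qquad B_0=B_H=0.\tag{2}$$
A faithful update also has $B_h\ge0$ for all $h$. Indeed, if $B_h<0$, then some response with $L_i>h$ has negative weight. All responses with $L_i\le h$ then have negative weight too, which contradicts centering.

Our upper bounds use only (2) and the signs of the $B_h$. They therefore also cover minibatch averages and expected updates.

**Negative-only SPO.** Fix a group size $G\ge2$, a stepsize $\eta>0$, and a reward $r(L)$ that is strictly increasing on $\{1,\dots,H\}$. The sigmoid of the reasoning trajectory score is one such reward.[^1] At each iteration, draw $G$ independent responses from the current policy. If all are incorrect, apply (1) with
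$$a_i=\frac{\eta}{G}\cdot\frac{r(L_i)-\mathrm{mean}(r(L_1),\dots,r(L_G))}{\mathrm{std}(r(L_1),\dots,r(L_G))},$$
where $0/0=0$. Otherwise, leave $\theta$ unchanged. This update is faithful. So is a gradient step of direct preference optimization (Rafailov et al., 2023) on an incorrect pair in which the later error is preferred.

[^1]: The workshop version of Chen et al. (2025) prints the exponent of the sigmoid with the opposite sign. We follow its verbal description and the later arXiv version, in which the reward is increasing.

For $G=2$, unequal rewards give advantages $\pm1$, so $\mathbb E B_h=\eta(1-P_h)(P_h-J)$. Substituting in (2) and letting $\eta\to0$ gives the *population flow*
$$\dot\theta_h=\bar p_h\,(P_{h-1}P_h-J).\tag{3}$$

**Remark 2.1.** For $G=2$, the population field of full SPO is $\bar p_hP_{h-1}P_h$, and that of GRPO is $\bar p_hJ$. Thus (3) is exactly the term that coloring adds to GRPO.

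## 3. Main Results

We first bound all faithful methods, and then locate SPO below this bound. All proofs are in Appendix C.

### 3.1. The ceiling for coloring

The function $U(z)=z-e^{-z}$ is an increasing bijection of $\mathbb R$. Define
$$\Phi(z,b)=U^{-1}(U(z)-b),$$
$$c(\theta^{(0)})=\sup_{b_1,\dots,b_{H-1}\ge0}\ \prod_{h=1}^H\sigma\big(b_h+\Phi(\theta_h^{(0)},b_{h-1})\big),\qquad b_0=b_H=0.\tag{4}$$
Write $c_H=c(0)$ for the value at the uniform policy.

**Theorem 3.1.** *In the stylized model, the following hold for every $H\ge2$.*

*(i) For every $\theta^{(0)}\in\mathbb R^H$, the supremum of $J$ over all finite sequences of faithful updates equals $c(\theta^{(0)})$.*

*(ii) The sequence $c_H$ is nonincreasing, and $0.19<c_H\le c_2<0.29$.*

*(iii) For $\varepsilon\in(0,0.1)$, a faithful method takes the uniform policy to $J\ge c_H-\varepsilon$. It uses $\mathrm{poly}(H/\varepsilon)$ pairs in expectation, all sampled from the current policy.*

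The method in (iii) treats the steps in order. While it works on step $h$, it keeps only the pairs whose errors are at $h$ and $h+1$.

Since incorrect responses never show the last step done correctly, one might suspect that the ceiling reflects missing information. The next result shows that it does not when $H\ge3$.

**Theorem 3.2.** *Start from the uniform policy, and allow arbitrary centered updates on incorrect responses.*

*(i) If $H=2$, then $J\le c_2$ at every iteration.*

*(ii) If $H\ge3$, then for every $\varepsilon>0$ some finite sequence of updates on pairs reaches $J>1-\varepsilon$. The sequence has $H-1$ faithful phases, followed by two phases that prefer the earlier error.*

### 3.2. The rise and fall of negative-only SPO

**Theorem 3.3.** *There are absolute constants $c,C,H_0>0$ such that, for $H\ge H_0$, the flow (3) started at the uniform policy satisfies*
$$\frac{c}{\log H\,\log\log H}\ \le\ \max_{0\le t\le CH\log H}J(t)\ \le\ \sup_{t\ge0}J(t)\ \le\ \frac{19\log\log H}{\log H}.$$
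*Moreover, $J(t)\to0$ as $t\to\infty$.*

**Theorem 3.4.** *Fix $H\ge2$, $G\ge2$, $\eta>0$, a strictly increasing reward and any initialization. Sampled negative-only SPO satisfies, almost surely as $k\to\infty$,*
$$\frac{\theta_h^{(k)}}{\log k}\to1\quad(1\le h<H),\qquad J^{(k)}\log k\to\frac1{H-1}.$$

**Remark 3.5** (Theoretical insights). Theorem 3.3 supports the empirical claim of Chen et al.: negative groups alone give an exponential gain over the initial accuracy. By Theorem 3.1, a curriculum can raise this peak to a constant, and no faithful method can go further. Theorem 3.4 shows that training too long removes the gain. The policy learns the first $H-1$ steps perfectly and unlearns the last. The fraction of correct steps is a poor guide here, since its expectation tends to $1-1/H$ while the accuracy tends to zero. The limiting constant does not depend on the group size, the stepsize or the reward values.

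**Remark 3.6** (Technical novelty). The ceiling follows from one concavity inequality, which holds on every sample path and for every stepsize. The change between $H=2$ and $H=3$ has a geometric explanation. Every update (2) satisfies $\sum_h\Delta\theta_h/P_h=0$. For $H=2$, this constraint integrates, for small steps, to conservation of $\theta_1+U(\theta_2)$. For $H\ge3$, moving around a loop can produce a net gain. This is the classical accessibility phenomenon of Carathéodory (1909) and Chow (1939), although our construction is explicit and uses neither theorem.

## 4. Conclusion

In the tabular chain, faithful coloring of incorrect responses can raise accuracy from $2^{-H}$ to a constant, and (4) gives that constant exactly. Negative-only SPO captures part of this gain and eventually loses it. With the updates (1), exceeding the ceiling requires correct responses, uncentered advantages or reversed rankings. Finding the corresponding ceiling for policies that share parameters across steps and prompts is the main open direction.

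## References

Carathéodory, C. Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen*, 67:355–386, 1909.

Chen, P., Li, X., Li, Z., Chen, X., and Lin, T. Spectral policy optimization: Coloring your incorrect reasoning in GRPO. *AI for Math Workshop at ICML*, 2025. Later version: Stepwise guided policy optimization, arXiv:2505.11595.

Chow, W.-L. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117:98–105, 1939.

Freedman, D. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1:910–925, 1973.

Geng, S., Ivison, H., Li, C.-L., Sap, M., Li, J., Krishna, R., and Koh, P. W. The delta learning hypothesis: Preference tuning on weak data can yield strong gains. arXiv:2507.06187, 2025.

Liu, H., Yu, D., Lu, S., et al. Save the good prefix: Precise error penalization via process-supervised RL to enhance LLM reasoning. arXiv:2601.18984, 2026.

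Mousavi-Hosseini, A. and Erdogdu, M. A. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

Nie, W., Wu, J., Liu, J., et al. Gradient starvation in binary-reward GRPO: Why group-mean centering fails and why the simplest fix works. arXiv:2605.07689, 2026.

Rafailov, R., Sharma, A., Mitchell, E., et al. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

Razin, N., Malladi, S., Bhaskar, A., et al. Unintentional unalignment: Likelihood displacement in direct preference optimization. In *ICLR*, 2025.

Shao, Z., Wang, P., Zhu, Q., et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Yang, K., Cai, G., Yang, S., et al. Learning from all-failed groups via first-visit coverage in long-horizon agentic tasks. arXiv:2607.22724, 2026.

Yao, J., et al. Varying shades of wrong: Aligning LLMs with wrong answers only. In *ICLR*, 2025. arXiv:2410.11055.

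Zhu, X., et al. The surprising effectiveness of negative reinforcement in LLM reasoning. arXiv:2506.01347, 2025.

## A. Limitations

**Scope of the model.** We assume one correct response and a separate logit for each step. Sharing parameters can remove the ceiling. For example, if all steps share one logit, a faithful update changes it by $\bar p\sum_hB_h\ge0$. Our theorems therefore do not predict the behavior of a language model on held-out prompts. They also do not contradict the convergence of full SPO, which uses correct responses.

**Scope of the updates.** We omit clipping, importance ratios, KL penalties, response-dependent length weights and adaptive optimizers. A noisy judge need not give faithful updates on every sample path.

**Size of the peak.** The bounds in Theorem 3.3 differ by a factor of order $(\log\log H)^2$. They concern the population flow with $G=2$, and the upper bound is informative only for very large $H$.

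## B. Further Related Works

**First-error and process feedback.** The later version of Chen et al. (2025) proves that full SPO has higher accuracy than GRPO at every iteration of the two-step model. Liu et al. (2026) and Mousavi-Hosseini and Erdogdu (2026) prove benefits of step-level feedback on long sequences. Their updates assign credit within a response, so they are not of the form (1).

**Uncentered negative updates.** Zhu et al. (2025) study training that only penalizes incorrect responses. Nie et al. (2026) show that a constant negative advantage on failed groups gives an ascent direction for pass@$G$. These updates are not centered, so our ceiling does not apply to them.

**Likelihood displacement.** Razin et al. (2025) show that preference training can move probability toward unintended responses. Equation (2) describes a different side effect, in which the preferred response's own error is reinforced.

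## C. Missing Proofs

### C.1. Stylized model

For a sequence of updates, write $b_h^{(k)}=\sum_{j<k}B_h^{(j)}$. The function $U$ is concave, with $U'=1/\sigma$ and $U(z)<z$. Consequently,
$$\partial_b\Phi(z,b)=-\sigma(\Phi(z,b)),\qquad\Phi(z,0)=z.$$
Let $f$ be the inverse of $u\mapsto e^u+u-1$. Then $\Phi(0,b)=-f(b)$, and
$$0\le f(b)\le\min\{b/2,\ \log(1+b)\}\qquad(b\ge0).$$

For $1\le h<H$, consider a pair with errors at $h$ and $h+1$, and give it weights $-s$ and $s$, respectively. Then $B_h=s$ and all other $B_j$ vanish. The update adds $s$ to $\theta_h$ and subtracts $p_{h+1}s$ from $\theta_{h+1}$. *Phase $(h,b)$* consists of $n$ such updates with $s=b/n$. It is faithful when $b\ge0$.

For the flow (3), we use the odds $x_h=e^{\theta_h}$, which satisfy
$$\dot x_h=P_h^2-p_hJ.\tag{5}$$
We also define
$$W(t)=\int_0^tJ\,ds,\qquad D_h(t)=2\int_0^t\frac{J}{x_h}\,ds,\qquad g(x)=2\log x+1-\frac1x.$$
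The function $g$ is increasing and concave. It satisfies $g(1)=0$, $g(x)\le4\sqrt x$, and $1+g'(x_h)=p_h^{-2}$.

### C.2. Technical lemmas

The first lemma bounds each logit in terms of the accumulated weights.

**Lemma C.1.** *Every sequence of faithful updates satisfies*
$$\theta_h^{(k)}\le b_h^{(k)}+\Phi(\theta_h^{(0)},b_{h-1}^{(k)})\qquad\text{for all }h,k.$$
*For $h=1$ and $h=H$, this holds for every sequence of centered updates.*

*Proof.* Let $z^{(k)}=\theta_h^{(k)}-b_h^{(k)}$, so that $z^{(k+1)}=z^{(k)}-p_h^{(k)}B_{h-1}^{(k)}$. By concavity,
$$U(z^{(k+1)})\le U(z^{(k)})-\frac{p_h^{(k)}}{\sigma(z^{(k)})}B_{h-1}^{(k)}.$$
For faithful updates, $b_h^{(k)}\ge0$, so the ratio is at least one. Since also $B_{h-1}^{(k)}\ge0$, the right side is at most $U(z^{(k)})-B_{h-1}^{(k)}$. The same bound holds without sign conditions when $h=1$, where $B_0=0$, and when $h=H$, where the ratio equals one. Sum over $k$ and apply $U^{-1}$. ∎

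The second lemma shows that phases attain this bound in the limit.

**Lemma C.2.** *Phase $(h,b)$ adds $b$ to $\theta_h$. It sends $\theta_{h+1}=z$ to a value that converges to $\Phi(z,b)$ as $n\to\infty$, uniformly in $z$. For $b\ge0$, the error is at most $b^2/(8n)$. No other logit changes.*

*Proof.* The iteration for $\theta_{h+1}$ is Euler's method for $\dot z=-\sigma(z)$. This field is bounded and globally Lipschitz, which gives uniform convergence. Since $|\partial_b^2\Phi|\le1/4$, each step has error at most $s^2/8$. For $s\ge0$ we have $\partial_z\Phi(z,s)=\sigma(\Phi(z,s))/\sigma(z)\le1$. Hence the total error is at most $ns^2/8$. ∎

The third lemma is a standard conditional Borel–Cantelli theorem.

**Lemma C.3** (Freedman, 1973). *Let $X_k$ be $\mathcal F_{k+1}$-measurable, nonnegative and uniformly bounded. Almost surely, $\sum_kX_k$ and $\sum_k\mathbb E[X_k\mid\mathcal F_k]$ are both finite or both infinite. In the latter case, the ratio of their partial sums tends to one.*

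The last lemma describes the population flow.

**Lemma C.4.** *Along (3) started at $\theta=0$, the following hold at all times.*

*(i) $x_1\ge\dots\ge x_H$, and $x_H$ is nonincreasing. Also $\theta_h\ge-W$ for all $h$, and $1+t/8\le x_1\le1+t$.*

*(ii) For $2\le h\le H$, we have $g(x_h)\le x_{h-1}-x_h\le g(x_h)+D_h$.*

*(iii) For all $h$, we have $P_h^2\,g(x_1)\le g(x_h)+D_h$.*

*(iv) If $x_h\ge2$, then $P_h^2\ge v:=c_0/\log H$. Here $c_0>0$ is an absolute constant, chosen so that $v\le1$.*

*Proof.* For (i), equation (5) gives $\dot x_{h-1}-\dot x_h\ge J(p_h-p_{h-1})$. This is positive whenever $x_{h-1}<x_h$, so the order is preserved. Equation (3) gives $\dot\theta_h\ge-J$ and
$$\dot\theta_H=-\bar p_HJ(1-P_{H-1})\le0.\tag{6}$$
Thus $p_H\le1/2$ and $J\le p_1/2$. It follows that $\dot x_1=p_1(p_1-J)\in[p_1^2/2,1]$. In particular $p_1\ge1/2$, which gives the bounds on $x_1$.

For (ii), let $E_h=x_{h-1}-x_h-g(x_h)$. Then $E_h(0)=0$, and
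$$\dot E_h=\dot x_{h-1}-\frac{\dot x_h}{p_h^2}=J\Big(\frac1{p_h}-p_{h-1}\Big)=J\Big(\frac1{x_h}+\bar p_{h-1}\Big).$$
Since $\bar p_{h-1}\le\bar p_h\le1/x_h$, integration gives $0\le E_h\le D_h$.

For (iii), the order gives $D_j\le D_h$ for $j\le h$. By (ii) and concavity, for $2\le j\le h$,
$$g(x_{j-1})+D_h\le(1+g'(x_j))\,(g(x_j)+D_h)=p_j^{-2}\,(g(x_j)+D_h).$$
Iterate this inequality, and use $g(x_1)\ge0$, $D_h\ge0$ and $p_1\le1$.

For (iv), let $y_0=2$ and $y_{m+1}=y_m+g(y_m)$. By (ii), $x_{h-m}\ge y_m$ for $0\le m<h$. Concavity gives $g(y_{m+1})\ge(1+g'(y_{m+1}))\,g(y_m)$. Therefore
$$P_h^{-2}\le\prod_{m=0}^{H}(1+g'(y_m))\le\frac94\cdot\frac{g(y_H)}{g(2)}.$$
Finally, $y_H\le2+4H\sqrt{y_H}$. Hence $y_H\le25H^2$ and $g(y_H)=O(\log H)$. ∎

### C.3. Proof of Theorem 3.1

**Part (i).** Lemma C.1 gives $J\le c(\theta^{(0)})$. Conversely, fix $b_1,\dots,b_{H-1}\ge0$ and run the phases $(1,b_1),\dots,(H-1,b_{H-1})$ in order. By Lemma C.2, the final logits converge to $b_h+\Phi(\theta_h^{(0)},b_{h-1})$ as $n\to\infty$.

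**Part (ii).** At the uniform policy, the product in (4) is $\prod_h\sigma(b_h-f(b_{h-1}))$. Delete its first factor and replace $f(b_1)\ge0$ by zero. This increases the product and leaves a product for horizon $H-1$. Thus $c_H$ is nonincreasing.

For $H=2$, put $b(u)=e^u+u-1$ and $\psi(u)=\log\sigma(b(u))+\log\sigma(-u)$. Then $c_2=\sup_{u\ge0}e^{\psi(u)}$, and
$$\psi'(u)=(e^u+1)\,\sigma(-b(u))-\sigma(u).$$
The first term has logarithmic derivative $\sigma(u)-(e^u+1)\sigma(b(u))$, which is negative for $u\ge0$. So $\psi$ is concave there. Direct evaluation gives $e^{\psi(1/2)}<0.2867$ and $0<\psi'(1/2)<0.016$. For $0\le u\le1$, the tangent bound gives $e^{\psi(u)}<0.2867\,e^{0.008}<0.29$. For $u>1$, we have $e^{\psi(u)}<\sigma(-1)<0.27$. Hence $c_2<0.29$.

For the lower bound, choose $b_{H-m}$ with $f(b_{H-m})=(m+1)/2$, for $1\le m<H$. The last logit is $-1$, and logit $H-m$ is at least $e^{(m+1)/2}-3/2$. Therefore
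$$c_H\ge\sigma(-1)\prod_{m\ge1}\sigma\big(e^{(m+1)/2}-\tfrac32\big)>0.268\cdot0.771\cdot0.951\cdot0.997>0.19.$$
The last factor bounds all terms with $m\ge3$, since $\sum_{m\ge3}\exp(3/2-e^{(m+1)/2})<0.003$.

**Part (iii).** Choose $b$ with value at least $c_H-\varepsilon/3$ in (4). Put $M=2\log(3H/\varepsilon)$, and replace each $b_h$ by $\min\{b_h,M\}$. Since $f(M)\le M/2$, each target logit $z$ is replaced by one that is at least $\min\{z,M/2\}$. The product is therefore multiplied by at least $\sigma(M/2)^H\ge1-\varepsilon/3$.

Run the phases with $n=\lceil HM^2/\varepsilon\rceil$. Each logit has error at most $\varepsilon/(8H)$, and $\log\sigma$ is $1$-Lipschitz. The final accuracy is thus at least $c_H-\varepsilon>0.09$.

To implement phase $(h,b_h)$, sample pairs from the current policy and discard those whose errors are not at $h$ and $h+1$. The first $h-1$ logits already have their final values, so $P_{h-1}>0.09$. Both $\theta_h$ and $\theta_{h+1}$ stay in $[-M,M]$. A pair is kept with probability
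$$2P_{h-1}^2\,p_h\,\bar p_h\,\bar p_{h+1}\ge(0.09)^2\sigma(-M)^3=\Omega((\varepsilon/H)^6).$$
Only $(H-1)n$ pairs need to be kept, which proves the claim. ∎

### C.4. Proof of Theorem 3.2

For $H=2$, Lemma C.1 applies to both logits. It gives $J\le\sigma(b(u))\sigma(-u)$ for some $u\in\mathbb R$. If $u\ge0$, this is at most $c_2$. If $u<0$, then $b(u)<u$, so it is at most $\sigma(u)\sigma(-u)\le1/4\le c_2$.

For $H\ge3$, fix $M>0$. We describe the following phases in the limit $n\to\infty$.

1. Run $(h,M)$ for $h=1,\dots,H-2$. Now $\theta_h\ge M-f(M)$ for $h\le H-2$, while $\theta_{H-1}=-f(M)$ and $\theta_H=0$.
2. Run $(H-1,f(M))$. Now $\theta_{H-1}=0$ and $U(\theta_H)=-1-f(M)$.
3. Run $(H-2,-M/2)$. Now $\theta_{H-2}\ge M/2-f(M)$ and $\theta_{H-1}>U(\theta_{H-1})=M/2-1$.
4. Run $(H-1,-M/4)$. Now $\theta_{H-1}>M/4-1$ and $\theta_H>U(\theta_H)=M/4-1-f(M)$.

Every logit ends at least $M/4-1-\log(1+M)$, which tends to infinity with $M$. Choose $M$ large, and then choose $n$ large using Lemma C.2 and the continuity of $\Phi$. ∎

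### C.5. Proof of Theorem 3.3

Write $\ell=\log H$ and $\lambda=\log\log H$. Throughout, $H$ is sufficiently large.

**Lower bound.** Let $\delta=c/(\ell\lambda)$ for a small absolute constant $c$. With $v$ as in Lemma C.4(iv), we have $\delta\le v/8$. Suppose that $J\le\delta$ on $[0,65H/v]$. Let $T$ be the smaller of $65H/v$ and the first time that $W=1$. On $[0,T]$, Lemma C.4(i) gives $p_h\ge\sigma(-1)>1/4$ for all $h$.

Let $t_h$ be the first time that $x_h=2$, and put $t_0=0$. These times are nondecreasing in $h$, and $t_H=\infty$. On $[0,T]$, whenever $x_h\ge2$ we have $\dot x_h\ge v-\delta>0$. So $x_h\ge2$ on $[t_h,T]$.

On $I_h=[t_{h-1},t_h)\cap[0,T]$, we therefore have $P_{h-1}^2\ge v$ and
$$\dot x_h=p_h(P_{h-1}^2p_h-J)\ge v/32.$$
Thus $I_h$ has length at most $64/v$. The intervals $I_1,\dots,I_H$ cover $[0,T]$, so $T\le64H/v$. By the definition of $T$, this forces $W(T)=1$.

On $I_h$, all of $x_h,\dots,x_H$ are below $2$, so $J\le(2/3)^{H-h+1}$. Consequently,
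$$1=W(T)\le\frac{64}{v}\sum_{m\ge1}\min\{\delta,(2/3)^m\}=O\Big(\frac{\delta\log(1/\delta)}{v}\Big).$$
For large $H$, the right side is at most an absolute constant times $c$. This is a contradiction when $c$ is small.

**Upper bound.** Now let $\delta=19\lambda/\ell>J(0)$, and suppose that $J$ reaches $\delta$. Let $\tau$ be the first time that either $J=\delta$ or $P_{H-1}=1/2$.

Since $p_H$ is nonincreasing, $p_H\ge\delta$ on $[0,\tau]$. Hence $J(\tau)\ge\delta/2\ge1/\ell$, and $x_h\ge1/\ell$ on $[0,\tau]$ for all $h$. By (6), $\dot\theta_H\le-J/4$ on this interval. At time $\tau$, therefore,
$$W\le4\lambda,\qquad D_H\le2\ell W\le\ell^2.$$
Quantities below are evaluated at $\tau$ unless another time is specified.

*Step 1: the size of $x_1$.* We have $1/\ell\le J\le p_1^H\le e^{-H\bar p_1}$. This gives $x_1\ge H/\lambda-1$, so $g(x_1)\ge\ell$. Summing Lemma C.4(ii) and using $x_H\le1$ gives
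$$x_1\le1+H(4\sqrt{x_1}+\ell^2).$$
Hence $x_1\le25H^2$ and $g(x_1)\le5\ell$. By Lemma C.4(i) and (ii),
$$\tau\le200H^2,\qquad x_{h-1}-x_h\le2\ell^2\quad(2\le h\le H).\tag{7}$$

*Step 2: a better bound on $D_h$.* Put $n=\lceil4\ell\rceil$, so that $\tau2^{-n}\le1$. Let $h\le H-n$, and consider any time in $[0,\tau]$. If $x_h\ge1$, then $J/x_h\le J$. If $x_h<1$, then $p_j\le1/2$ for all $j>h$, so $J/x_h\le J/p_h\le2^{-n}$. Integrating gives
$$D_h\le2W+2\le9\lambda\qquad(h\le H-n).$$

*Step 3: a small prefix probability.* Let $m$ be the largest index with $x_m\ge\ell^4$. It exists by Step 1. By (7), $x_{H-n}\le1+2n\ell^2<\ell^4$, so $m<H-n$. Also by (7), $x_m\le2\ell^4$, so $g(x_m)\le9\lambda$. Lemma C.4(iii) now gives
$$P_m^2\le18\lambda/\ell.$$

*Step 4: the contradiction.* We have $P_{H-1}\le P_m<1/2$. So $\tau$ is the first time that $J=\delta$, and
$$0\le\frac{d}{dt}\log J=\sum_{h=1}^H\bar p_h^{\,2}\,(P_{h-1}P_h-\delta).$$
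The terms with $h\le m$ sum to at most $\ell^{-4}\sum_h\bar p_hP_{h-1}\le\ell^{-4}$. Each term with $h>m$ is at most $-\bar p_h^{\,2}\lambda/\ell$, and $\bar p_H\ge1/2$. The whole sum is thus at most $\ell^{-4}-\lambda/(4\ell)<0$, a contradiction.

**Limit.** Suppose that $p_H\ge\rho>0$ at all times. The order in Lemma C.4(i) gives $J\ge\rho^H$. Also $1-P_{H-1}\ge\bar p_1\ge1/(2+t)$. By (6), $\dot\theta_H\le-\rho^H/(4+2t)$. This forces $\theta_H\to-\infty$, a contradiction. Since $p_H$ is nonincreasing, $J\le p_H\to0$. ∎

### C.6. Proof of Theorem 3.4

Say that a group is *split at $h$* if it is all-negative and contains responses with both $L\le h$ and $L>h$. There are finitely many possible groups, and the reward is strictly increasing. Hence there are constants $0<\alpha\le\beta$ such that $B_h\in[\alpha,\beta]$ for groups split at $h$, while $B_h=0$ otherwise. Since $\theta_H$ is nonincreasing, $\bar p_H^{(k)}\ge\rho:=\bar p_H^{(0)}>0$.

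**Conditional increments.** Fix $h<H$. Write $z_k=\theta_h^{(k)}$, $\Delta_k=z_{k+1}-z_k$ and $w_k=p_h^{(k)}\bar p_h^{(k)}$. Note that $|\Delta_k|\le\beta$. Let $\mathbb E_k$ denote expectation given the first $k$ groups. We claim that
$$\alpha\rho^{G-1}P_{h-1}^G\,w_k\le\mathbb E_k\Delta_k^+\le2\beta G^2w_k,\qquad\mathbb E_k\Delta_k^-\le\beta G^2(1-P_{h-1})\,w_k,\tag{8}$$
where $P_{h-1}$ is evaluated at iteration $k$.

If no response has $L=h$, then $B_h=B_{h-1}$ and $\Delta_k=\bar p_hB_h\ge0$. This is nonzero only if some response has $L>h$, which has probability at most $Gp_h$.

Suppose instead that some response has $L=h$. A positive increment requires another response with $L>h$, and this joint event has probability at most $G^2w_k$. A negative increment has size at most $\beta p_h$ and requires another response with $L<h$. That joint event has probability at most $G^2\bar p_h(1-P_{h-1})$. This proves both upper bounds in (8).

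For the lower bound, consider the event that $h<L_1\le H$, that $L_2=h$, and that $h\le L_i\le H$ for all other $i$. Its probability is at least
$$(P_{h-1}p_h\rho)\,(P_{h-1}\bar p_h)\,(P_{h-1}\rho)^{G-2}.$$
On this event, $B_{h-1}=0$ and $\Delta_k=B_h\ge\alpha$. This proves (8).

**The first $H-1$ steps.** We show by induction on $h$ that $z_k\sim\log k$ almost surely. The induction hypothesis gives $P_{h-1}\to1$, which is trivial for $h=1$.

Let $S_k=\sum_{j<k}w_j$ and $N_k=\sum_{j<k}\Delta_j^-$. If $S_k$ stays bounded, then (8) and Lemma C.3 imply that $z_k$ has a finite limit. But then $w_k$ has a positive limit, which is impossible. So $S_k\to\infty$.

Applying (8) and Lemma C.3 again gives $N_k=o(S_k)$. It also gives $z_k\ge\kappa S_k$ for all large $k$, with $\kappa=\alpha\rho^{G-1}/2$. In particular, $z_k\to\infty$ and $N_k=o(z_k)$.

Choose $j_0$ so that $z_j\ge0$ for $j\ge j_0$. For $j_0\le j\le k$, we have $w_j\ge e^{-z_j}/4$ and $z_j\le z_k+N_k$. Therefore
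$$z_k\ge\kappa S_k\ge\tfrac\kappa4\,(k-j_0)\,e^{-(1+o(1))z_k}.$$
Taking logarithms gives $z_k\ge(1-o(1))\log k$.

For the reverse inequality, define
$$X_k=e^{z_0}+\sum_{j<k}\big(e^{z_{j+1}}-e^{z_j}\big)^+.$$
This process is nondecreasing, and $X_k\ge e^{z_k}$. By (8), each increment has conditional mean at most
$$e^{\beta}e^{z_j}\,\mathbb E_j\Delta_j^+\le2\beta G^2e^\beta\,e^{z_j}w_j\le2\beta G^2e^\beta.$$
Thus $\mathbb EX_k=O(k)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $X_{2^m}\le m^22^m$ for all large $m$. Hence $z_k\le(1+o(1))\log k$, which completes the induction.

**The last step.** For $h<H$, summing (2) gives
$$b_h^{(k)}=\theta_h^{(k)}-\theta_h^{(0)}+\sum_{j<k}p_h^{(j)}B_{h-1}^{(j)}.$$
Since $p_h^{(j)}\to1$ and $B_{h-1}^{(j)}\ge0$, induction on $h$ yields $b_h^{(k)}\sim h\log k$. Lemma C.1 with $h=H$ then gives $p_H^{(k)}\to0$.

The increment of $e^{-\theta_H}$ in one iteration is
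$$\frac{\bar p_H}{p_H}\big(e^{p_HB_{H-1}}-1\big)=(1+o(1))\,B_{H-1},$$
because $B_{H-1}\le\beta$. Summing, we obtain
$$\frac1{p_H^{(k)}}\sim b_{H-1}^{(k)}\sim(H-1)\log k.$$
Since $P_{H-1}^{(k)}\to1$, it follows that $J^{(k)}\log k\to1/(H-1)$. ∎
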